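# Strong consistency of an isotonized deconvolution estimator of a distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which cut-offs $T$ remain admissible when the Fourier inversion estimator of a distribution function is replaced by its isotonic regression. For ordinary smooth errors of order $\alpha\ge2$, the new estimator is strongly consistent for every target if $T\to\infty$ and $T^{2\alpha-3}\ln T=o(n)$. When the error characteristic function has a power-law expansion, $o(n)$ cannot be replaced by $O(n)$: at the critical cut-off the estimator converges almost surely to an explicit distribution, which is wrong for every target with unbounded support. Under the same expansion and local conditions on the densities, we obtain a normal limit at a fourth-root rate for a range of polynomial cut-offs. For normal errors and non-degenerate targets with finite variance, we find the exact range of the constant in a logarithmic cut-off.

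**Keywords** Deconvolution problem, Greatest convex minorant, Isotonic regression, Spectral cut-off, Strong consistency.

**AMS 2010 subject classifications** 62G05, 62G20, 60G70.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of
$$Y=X+\varepsilon, \tag{1}$$
where $X$ and $\varepsilon$ are independent. The law of $\varepsilon$ is known, and its characteristic function $\phi_\varepsilon$ has no zeros. Write $\phi_n$ for the empirical characteristic function of the sample. The distribution function $F_X$ can be estimated by
$$\widehat F_{X;T}(x):=\frac12-\frac1\pi\int_0^T\frac1t\,\Im\Big\{\frac{\phi_n(t)e^{-itx}}{\phi_\varepsilon(t)}\Big\}dt, \tag{2}$$
where the integral is improper at $0$. Its minimax properties were studied by Dattner et al. [4] and Dattner and Reiser [3]. Trang and Phuong [14] proved almost sure convergence for $T=kn^a$, $a<1/(4\alpha-1)$, when $|\phi_\varepsilon(t)|\asymp|t|^{-\alpha}$. They also proved it for $T=(b\ln n)^{1/\beta}$, $b<1/(6d)$, when $|\phi_\varepsilon(t)|\asymp e^{-d|t|^\beta}$.

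The function (2) need not be monotone. The usual repair is its isotonic regression $\widetilde F_{X;T}$, the slope of the greatest convex minorant of its primitive. Our question is whether this repair changes the set of cut-offs that give a consistent estimator, and what happens at the edge of that set.

For direct observations, isotonized kernel estimators were studied by Mammen [11] and by van der Vaart and van der Laan [15]. Undersmoothing does not destroy consistency there. Westling et al. [18] give conditions under which such a correction is asymptotically negligible. In deconvolution, the closest work is van Es et al. [16], who differentiate the convex minorant of an unbiased estimator of $\int F_X$. Their method has no cut-off and is designed for rough error densities on a half-line. Anevski [1] treats dependent data and smoothed versions. We know of no result on the largest admissible cut-off after isotonization.

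For Laplace errors the answer is as follows. The range in [14] is $a<1/7$, and (2) diverges for $1/3<a<1$. In contrast, $\widetilde F_{X;T}$ is strongly consistent whenever $T\to\infty$ and $T=o(n/\ln n)$. At $T\sim\lambda n/\ln n$ it still converges almost surely, but in general to the wrong limit. The reason is that the convex minorant follows the lower envelope of the noise, whose depth increases with the density $f_Y$ of $Y$.

## 2. The main results

We write $\Rightarrow$ for weak convergence, and $C,c$ for positive constants that may change from line to line.

Let $V$ be continuous, with $V(u)/u\to0$ as $u\to-\infty$ and $V(u)/u\to1$ as $u\to+\infty$. The right derivative $I[V]$ of its greatest convex minorant is a distribution function. For $0<p<1$, let $q_V(p)$ be the smallest minimizer of $V(u)-pu$. The standard switch relation is
$$I[V](x)\ge p\iff q_V(p)\le x. \tag{3}$$
Thus $q_V$ is the quantile function of $I[V]$. The minimizer is unique for all but countably many $p$. We put
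$$A(u):=\int_0^uF_X,\qquad U_n(u):=\int_0^u\widehat F_{X;T},\qquad \widetilde F_{X;T}:=I[U_n].$$
Lemma 1 shows that the last definition makes sense.

Each result uses one of the following assumptions. The first two are numbered as in [14], whose assumption (A1) is not needed.

**(A2)** $|\phi_\varepsilon(t)|\asymp(1+|t|)^{-\alpha}$ on $\mathbb R$, with $\alpha>1$.

**(A3)** $|\phi_\varepsilon(t)|\asymp e^{-d|t|^\beta}$ on $\mathbb R$, with $d,\beta>0$.

**(A4)** $\phi_\varepsilon$ has no zeros, and $\phi_\varepsilon(t)=c_0t^{-\alpha}(1+O(t^{-\delta}))$ as $t\to+\infty$, with $c_0\in\mathbb C\setminus\{0\}$, $\alpha>3/2$ and $\delta>0$.

Assumption (A4) implies (A2). It covers Laplace laws, Gamma laws of shape above $3/2$, and their convolutions. In all three cases $\phi_\varepsilon$ is integrable, so $f_Y$ is bounded, uniformly continuous and vanishes at infinity. Let $\mathcal M$ be the compact set on which $f_Y$ attains its maximum.

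**Theorem 1.** *For every distribution function $F_X$, we have $\widetilde F_{X;T}\Rightarrow F_X$ almost surely in each of the following cases.*

*(a) (A2) holds, $T\to\infty$ and $T^{\gamma}\ln T=o(n)$, where $\gamma:=\max\{\alpha-1,2\alpha-3\}$.*

*(b) (A3) holds and $T=(b\ln n)^{1/\beta}$ with $0<b\le1/(2d)$.*

For continuous $F_X$ the convergence is uniform, by Pólya's theorem. To describe larger cut-offs under (A4), put
$$\lambda_n:=\frac{T^{2\alpha-3}\ln T}{n},\qquad \mu_n:=\frac{T\ln T}n,\qquad \psi(s):=-\frac1\pi\int_0^1r^{\alpha-2}\,\Re\Big\{\frac{e^{-irs}}{c_0}\Big\}dr .$$
Then $\|\psi\|_2^2=1/\{\pi|c_0|^2(2\alpha-3)\}$. With $\Psi(z):=e^z-1-z$, define
$$\Lambda_\mu(\theta):=\frac1\mu\int\Psi\big(-\theta\sqrt\mu\,\psi(s)\big)ds\quad(\mu>0),\qquad \Lambda_0(\theta):=\frac{\theta^2\|\psi\|_2^2}2,$$
$$D_\mu(y):=\inf_{\theta>0}\frac{1+y\Lambda_\mu(\theta)}{\theta}\quad(y\ge0).$$
In particular, $D_0(y)=\|\psi\|_2\sqrt{2y}$. Each $D_\mu$ is concave and continuous, with $D_\mu(0)=0$. It is strictly increasing, because near-minimizers $\theta$ stay away from $0$ and $\Lambda_\mu(\theta)/\theta$ is positive and increasing.

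**Theorem 2.** *(a) Assume (A4) with $\alpha\ge2$, and let $\lambda_n\to\lambda\in(0,\infty)$. Put $\mu=\lambda$ if $\alpha=2$ and $\mu=0$ if $\alpha>2$. Then, almost surely,*
$$\widetilde F_{X;T}\Rightarrow F_\lambda:=I\big[A-\sqrt\lambda\,D_\mu(f_Y)\big].$$
*Moreover, $F_\lambda=F_X$ if and only if $\mathbb P(X\in\mathcal M)=1$.*

*(b) Assume (A4) with $\alpha>2$, and let $\lambda_n\to\infty$ and $\mu_n=O(1)$. Then the mass that $\widetilde F_{X;T}$ gives to any open set containing $\mathcal M$ tends to $1$ in probability.*

*(c) Let $\phi_\varepsilon(t)=e^{-dt^2}$, and let $X$ be non-degenerate with finite variance. If $T=(b\ln n)^{1/2}$ with $b>1/(2d)$, then $\widetilde F_{X;T}\Rightarrow F_X$ fails even in probability.*

**Corollary 1.** *Assume (A4) with $\alpha\ge2$, and $\mathbb P(X\in\mathcal M)<1$, which holds whenever $X$ is unbounded. Among cut-offs with $T\to\infty$ and $T\ln T=O(n)$, the following are equivalent: $\widetilde F_{X;T}\Rightarrow F_X$ almost surely; $\widetilde F_{X;T}\Rightarrow F_X$ in probability; $T^{2\alpha-3}\ln T=o(n)$.*

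**Theorem 3.** *Assume (A4). Let $X$ have a bounded density $f_X$ that is continuous at $x$, and let $f_X(x)f_Y(x)>0$. Let $T=kn^a$ with $k>0$ and*
$$\frac1{2\alpha+1}<a<\min\Big\{1,\frac1{2\alpha-3}\Big\}.$$
*Then $\{\widetilde F_{X;T}(x)-F_X(x)\}/s_n$ converges in law to $\mathcal N(0,1)$, where*
$$s_n^2:=f_X(x)\left(\frac{2f_Y(x)\,T^{2\alpha-3}}{\pi|c_0|^2(2\alpha-3)\,n\ln(T^{2\alpha+1}/n)}\right)^{1/2}.$$

We do not determine whether Theorem 1(a) is sharp for $\alpha<2$, nor what happens when $\mu_n$ is unbounded. The improvement over [14] in Theorem 1(b) is essentially due to a better variance bound. The improvement in Theorem 1(a) needs monotonicity, as Remark 1 shows.

The proofs rest on four lemmas. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. For $T\ge1$ put
$$w_T(v):=-\frac1\pi\int_0^T\frac{1-\chi(t)}{t^2}\,\Re\Big\{\frac{e^{-itv}}{\phi_\varepsilon(t)}\Big\}dt,$$
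$$S_n[h](u):=\sum_{j=1}^n\{h(u-Y_j)-\mathbb Eh(u-Y_j)\},\qquad N_n:=\frac{S_n[w_T]}n .$$

**Lemma 1.** *The estimator $I[U_n]$ is well defined. For a random constant $c_n$,*
$$U_n(u)=c_n+A(u)+N_n(u)+\int_0^u\zeta_n+B_T(u). \tag{4}$$
*Here $\|\zeta_n\|_\infty$ is bounded, tends to $0$ almost surely and is $O_P(n^{-1/2})$. Also $\|B_T\|_\infty\le1/(\pi T)$, and $\|B_T\|_\infty=O(T^{-2}\ln T)$ if $X$ has a bounded density.*

*Proof.* By Wiener's lemma [7, Ch. VIII], $\chi/\phi_\varepsilon$ is the Fourier transform of a real $\kappa\in L^1$ with $\int\kappa=1$. Let $H_n$ and $H$ be the empirical and true distribution functions of $Y$. Split (2) using $\chi$ and $1-\chi$. The Gil-Pelaez inversion formula, applied to the signed measure $\kappa*dH_n$, gives
$$\widehat F_{X;T}=\kappa*H_n+W_n',\qquad W_n(u):=\frac1n\sum_jw_T(u-Y_j).$$
Since $W_n$ is bounded and $\kappa*H_n$ has limits $0$ and $1$, the function $U_n$ has the required behaviour at infinity.

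Put $\zeta_n:=\kappa*(H_n-H)$, so that $\|\zeta_n\|_\infty\le\|\kappa\|_1\|H_n-H\|_\infty$. As $T\to\infty$, $\mathbb E\widehat F_{X;T}\to F_X$ boundedly and almost everywhere. Hence (4) holds with
$$B_T(u)=\frac1\pi\,\mathbb E\int_T^\infty\frac{\cos(t(X-u))}{t^2}dt .$$
The inner integral is at most $\min\{1/T,\,2/(T^2|X-u|)\}$ in absolute value, which gives both bounds on $B_T$. □

**Lemma 2.** *Fix $K\ge1$. Let $h\in L^2\cap L^\infty$ have Lipschitz constant at most $n^K$. With probability at least $1-n^{-2}$,*
$$\sup_{|u|\le n^K}|S_n[h](u)|\le C\big(\|h\|_2\sqrt{n\ln n}+\|h\|_\infty\ln n+n^{-1}\big),$$
*where $C$ depends only on $K$ and $\|f_Y\|_\infty$.*

*Proof.* Each summand has variance at most $\|f_Y\|_\infty\|h\|_2^2$. Apply Bernstein's inequality on a grid of mesh $n^{-K-2}$. Between grid points, $S_n[h]$ varies by at most $2/n$. □

Under (A4), write $w_T(v)=T^{\alpha-1}\psi_T(Tv)$. The function $\psi_T$ is given by the integral defining $\psi$, with an extra factor $1+O(\min\{1,(Tr)^{-\delta}\})$ inside the braces. By Plancherel's theorem, for some $\delta'>0$,
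$$\|\psi_T-\psi\|_2+\|\psi_T-\psi\|_\infty=O(T^{-\delta'}), \tag{5}$$
and the same holds for each derivative. We also have $|\psi(s)|\le C(1+|s|)^{-\min\{1,\alpha-1\}}$.

Put $L:=\ln T$ and $Z_n[h]:=S_n[h(T\,\cdot)]$, and set
$$M_n:=\frac{N_n}{\sqrt{\lambda_n}}=\frac{\sqrt{\mu_n}}L\,Z_n[\psi_T].$$
The next lemma identifies the lower envelope of $M_n$. Its proof follows the pattern of the laws of the logarithm of Stute [13] and Deheuvels and Mason [5].

**Lemma 3.** *Assume (A4) with $\alpha\ge2$, $L\asymp\ln n$ and $\mu_n\to\mu<\infty$. Fix $\eta>0$, $K\ge1$ and a non-degenerate compact interval $J$. With probability tending to one,*

*(i) $M_n(u)\ge-D_\mu(f_Y(u))-\eta$ for all $|u|\le n^K$;*

*(ii) $\min_JM_n\le-\max_JD_\mu(f_Y)+\eta$.*

*If $\lambda_n\to\lambda\in(0,\infty)$, then almost surely both hold for all large $n$.*

*Proof.* We drop the index $\mu$. For kernels $h$ with bounded Lipschitz constants, Lemma 2 gives, with probability at least $1-n^{-2}$,
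$$\sup_{|u|\le n^K}\frac{\sqrt{\mu_n}}L|Z_n[h](u)|\le C(\|h\|_2+\|h\|_\infty)+o(1). \tag{6}$$
Let $h_n\to\psi$ in $L^2$ and in $L^\infty$. The inequality $\ln y\le y-1$ gives, for real $\theta$,
$$\frac1L\ln\mathbb Ee^{-\theta\sqrt{\mu_n}Z_n[h_n](u)}\le\frac1{\mu_n}\int\Psi\big(-\theta\sqrt{\mu_n}h_n(s)\big)f_Y(u-s/T)\,ds\longrightarrow f_Y(u)\Lambda(\theta). \tag{7}$$
The convergence is uniform in $u\in\mathbb R$, because $\Psi(z)/z^2$ is continuous, $h_n^2\to\psi^2$ in $L^1$, and $f_Y$ is bounded and uniformly continuous. The inequality becomes an equality if the sample size is Poisson with mean $n$ and the centring is kept.

*Proof of (i).* By (6) applied to $\psi_T'$, we have $|M_n'|\le CT$ on $|u|\le n^K$. It therefore suffices to prove (i), with $\eta/2$ in place of $\eta$, on a grid of mesh $1/(TL)$. This grid has at most $T^{K'}$ points for some $K'$.

Choose $\theta_0$ with $\theta_0\eta/2\ge K'+3$. Then choose $R$ so that $f_Y\Lambda(\theta_0)\le1$ outside $[-R,R]$. By (7) and Markov's inequality, each grid point outside $[-R,R]$ fails with probability at most $T^{-K'-1}$.

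By compactness and the definition of $D$, there are $\eta'\in(0,1)$ and a finite set of positive values $\theta$ such that each $u\in[-R,R]$ satisfies
$$\theta\{D(f_Y(u))+\eta/2\}\ge1+\eta'+f_Y(u)\Lambda(\theta)$$
for one of these values. Each of the $O(TL)$ remaining grid points thus fails with probability at most $T^{-1-\eta'+o(1)}$. The total failure probability on the grid is at most $T^{-\eta'+o(1)}$.

Now let $\lambda_n\to\lambda\in(0,\infty)$. Take $n_i=\lfloor(1+\epsilon)^i\rfloor$ and $n_{i-1}<n\le m:=n_i$. For large $i$, we have $|T_n/T_m-1|\le2\epsilon$. By (5), continuity of dilations and Lemma 2, almost surely for large $n$,
$$\sup_{|u|\le n^K}n^{-1}|S_n[w_{T_n}-w_{T_m}](u)|\le\epsilon',$$
where $\epsilon'\to0$ as $\epsilon\to0$. For the fixed kernel $w_{T_m}$, Doob's inequality makes the preceding grid bounds hold simultaneously for all $n\le m$. Their failure probabilities $T_m^{-\eta'+o(1)}$ are summable in $i$. The derivative bound holds for all large $n$ by Lemma 2. Finally, $m\sqrt{\lambda_m}/(n\sqrt{\lambda_n})$ is within $2\epsilon$ of $1$. Letting $\epsilon\to0$ proves the almost sure form of (i).

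*Proof of (ii).* Put $z:=\max_JD(f_Y)-\eta/2$, and shrink $J$ so that $D(f_Y)>z$ on $J$. By (5) and (6), we may replace $\psi_T$ by $h_n:=\psi\,\chi(\cdot/L)$.

In the Poissonized model let
$$\pi_n:=\inf_{u\in J}\mathbb P\big(-\sqrt{\mu_n}\,Z_n[h_n](u)/L>z\big).$$
Along any sequence $u_n\to u\in J$, (7) and the Gärtner–Ellis theorem [6, Theorem 2.3.6] give a large deviation principle with speed $L$ and rate
$$I_u(z')=\sup_\theta\{\theta z'-f_Y(u)\Lambda(\theta)\}.$$
We have $I_u(z')<1$ for $0\le z'<D(f_Y(u))$, and $I_u(0)=0$. Hence $\inf_{z'>z}I_u(z')<1$. By compactness, $\pi_n\ge T^{-1+\eta''}$ for some $\eta''>0$ and all large $n$.

Take $cT/L$ points of $J$ at spacing $3L/T$. The corresponding events involve disjoint parts of the Poisson process, so they are independent. None occurs with probability at most $\exp(-cT^{\eta''}/L)$. Conditioning on the sample size being $n$ multiplies this bound by at most $e\sqrt n$. The result is summable in $n$. □

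**Lemma 4** (Leadbetter et al. [10, Chapters 7–9]). *Let $G$ be a centred stationary Gaussian process with smooth paths and covariance $r$, where $r(0)=1$ and $r(s)\ln s\to0$ as $s\to\infty$. Put $\vartheta=\sqrt{2\ln m}$, $C_1=\sqrt{-r''(0)}/(2\pi)$ and $G^*(J):=\vartheta\{\sup_{v\in J}G(mv)-\vartheta\}$. For finitely many disjoint bounded intervals $J_i$, as $m\to\infty$,*
$$\mathbb P\big(G^*(J_i)\le y_i\text{ for all }i\big)\to\exp\Big(-C_1\sum_i|J_i|e^{-y_i}\Big).$$
*Moreover, Rice's formula gives $\mathbb P(G^*(J)>y)\le Ce^{-y}$ for $|J|=1$ and $y\ge0$.*

*Proof of Theorem 1.* Under (A2),
$$\|w_T\|_\infty\le CT^{\alpha-1},\qquad \|w_T\|_2^2\le C\int_{1/2}^Tt^{2\alpha-4}dt\le CT^\gamma .$$
The hypothesis in (a) implies $T^\gamma\ln n=o(n)$, as one sees by separating the cases $T^\gamma\le\sqrt n$ and $T^\gamma>\sqrt n$. In case (b),
$$\|w_T\|_\infty\le C\sqrt n,\qquad \|w_T\|_2^2\le CT^{-3-\beta}e^{2dT^\beta}\le\frac{Cn}{T^3\ln n}.$$
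In both cases $w_T$ has a Lipschitz constant polynomial in $n$. Lemma 2 and the Borel–Cantelli lemma give $\sup_{|u|\le n^2}|N_n(u)|\to0$ almost surely. Elsewhere $|N_n|\le2\|w_T\|_\infty\le Cn$. By (4),
$$\sup_u\frac{|U_n(u)-c_n-A(u)|}{1+|u|}\to0\quad\text{almost surely.}$$
For $0<p<1$ we have $A(u)-pu\ge c|u|-C$. Hence $q_{U_n}(p)\to q_A(p)$ whenever the latter minimizer is unique. By (3), this proves weak convergence. □

*Proof of Theorem 2.* In (a) and (b) we have $L\asymp\ln n$. Also $|N_n|\le Cn^{\alpha-1}$, which is $o(|u|)$ uniformly on $|u|>n^\alpha$. We apply Lemma 3 with $K=\alpha$.

(a) Put $V:=A-\sqrt\lambda D_\mu(f_Y)$. By (4) and Lemma 3(i), almost surely,
$$U_n(u)-c_n\ge V(u)-o(1)(1+|u|)$$
uniformly in $u$. Apply Lemma 3(ii) to all rational intervals. Almost surely, each $u$ is then the limit of points $u_n$ with $\limsup\{U_n(u_n)-c_n\}\le V(u)$. These two facts imply $q_{U_n}(p)\to q_V(p)$ whenever $V(u)-pu$ has a unique minimizer. So $\widetilde F_{X;T}\Rightarrow F_\lambda$.

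If $\mathbb P(X\in\mathcal M)=1$, then $q_A(p)\in\mathcal M$. This point minimizes both $A(u)-pu$ and $-D_\mu(f_Y(u))$, so $F_\lambda=F_X$.

Conversely, suppose $F_\lambda=F_X$. The convex minorant of $V$ is then $A-c'$ for some constant $c'$. Thus $\sqrt\lambda D_\mu(f_Y)\le c'$, with equality at the contact points $q_V(p)=q_A(p)$. Since $D_\mu$ is strictly increasing, all these quantiles lie in $\mathcal M$.

(b) By passing to subsequences, assume $\mu_n\to\mu$. By (4), $q_{U_n}(p)$ minimizes
$$M_n(u)+\lambda_n^{-1/2}\{A(u)-pu+o_P(1)(1+|u|)\}.$$
With probability tending to one, the second term is at least $-o(1)$ everywhere, tends to $0$ on compact sets, and dominates $|M_n|$ on $|u|>n^\alpha$.

Let $O\supset\mathcal M$ be open. Then $\sup_{O^c}D_\mu(f_Y)<\max D_\mu(f_Y)$, so Lemma 3 gives $\mathbb P(q_{U_n}(p)\in O)\to1$. Integrating over $p$ proves (b).

(c) Here the noise is nearly a sinusoid, as observed for kernel estimators by van Es and Uh [17]. We need the curvature of its amplitude.

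Put $\Xi_n(t):=\sqrt n\{\phi_n(t)-\phi_Y(t)\}$. Let $\langle\cdot\rangle$ denote the average over $s$, where $t=T-s$ has density proportional to $(1-\chi(t))t^{-2}e^{dt^2}$ on $[0,T]$. Then $2dTs$ converges, with all its moments, to a standard exponential variable. Thus $v_n:=\langle(s-\langle s\rangle)^2\rangle\asymp T^{-2}$. We have
$$N_n(u)=-a_n\Re\{e^{-iTu}Q_n(u)\},\qquad Q_n(u):=\langle\Xi_n(T-s)e^{isu}\rangle,\qquad a_n=n^{bd-1/2+o(1)}.$$

Write $\Xi=\Xi_n(T)$ and $\Xi'=\Xi_n'(T)$. Since $\phi_Y(T)$ and $\phi_Y(2T)$ tend to $0$, the variable $\Xi$ tends in law to a standard complex normal. Moreover, $\mathbb E|\Xi'|^2\le\mathbb EY^2$ and
$$\mathbb E|\Xi_n'(t+s)-\Xi_n'(t)|^2\le\mathbb E\,Y^2|e^{isY}-1|^2 .$$
Therefore
$$\Xi_n(T-s)e^{isu}=\Xi+s(iu\,\Xi-\Xi')+s\,R_n(s,u).$$
Here the supremum of $|R_n(s,u)|$ over $u$ in a compact set is bounded in $L^2(\mathbb P)$, and tends to $0$ in that norm as $s\to0$, uniformly in $n$.

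It follows that, uniformly on compact sets, $Q_n=\Xi+o_P(1)$, $Q_n'=o_P(1)$ and
$$\frac{d}{du}|Q_n|^2=-2\Im\Big\{\big\langle(s-\langle s\rangle)\Xi_n(T-s)e^{isu}\big\rangle\overline{Q_n}\Big\}=-2v_n|\Xi|^2(u-u_n^*)+o_P(T^{-2}),$$
where $u_n^*:=\Im\{\Xi'\overline\Xi\}/|\Xi|^2=O_P(1)$.

The argument of $e^{-iTu}Q_n(u)$ has derivative $-T+o_P(1)$. So, with probability tending to one, some $u_n'$ within $4\pi/T$ of $u_n^*$ satisfies $N_n(u_n')=-a_n|Q_n(u_n')|$.

Suppose that $\widetilde F_{X;T}\Rightarrow F_X$ in probability. Then $q:=q_{U_n}(p)$ is $O_P(1)$, and (4) gives
$$-a_n|Q_n(q)|\le N_n(q)\le-a_n|Q_n(u_n')|+O_P(1).$$
Since $a_n^{-1}=o(T^{-2})$, integrating the derivative of $|Q_n|^2$ yields $q-u_n^*\to0$ in probability. The point $u_n^*$ does not depend on $p$. Hence $F_X$ is degenerate, a contradiction. □

*Proof of Corollary 1.* If $\lambda_n\to0$, apply Theorem 1(a). Otherwise $\lambda_n\to\lambda\in(0,\infty]$ along a subsequence, and $\lambda=\infty$ is possible only for $\alpha>2$. The proofs of Theorem 2(a) and (b) apply in probability along that subsequence, and they exclude the limit $F_X$. □

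*Proof of Theorem 3.* The mechanism is that of a parabola meeting the extremes of a stationary Gaussian process. It is known from Burgers turbulence; see Kida [8] and Molchanov et al. [12].

Put
$$\sigma_n^2:=f_Y(x)\|\psi\|_2^2\,\frac{T^{2\alpha-3}}n,\qquad \ell_n:=\frac{s_n}{f_X(x)},\qquad m:=T\ell_n,\qquad \vartheta:=\sqrt{2\ln m}.$$
By the conditions on $a$, both $\ell_n$ and $1/m$ are $O(n^{-c})$, and $\sqrt n\,\ell_n\to\infty$. Also $\vartheta^2\sim\frac12\ln(T^{2\alpha+1}/n)$, so
$$\vartheta f_X(x)\ell_n^2/\sigma_n\to1. \tag{8}$$
Fix $z\in\mathbb R$ and put $p_n:=F_X(x)+zs_n$. By (3) and (4), $\widetilde F_{X;T}(x)\ge p_n$ exactly when the smallest minimizer $q_n$ of $\Delta_n+N_n$ is at most $x$, where
$$\Delta_n(u):=A(u)-A(x)-p_n(u-x)+\int_x^u\zeta_n+B_T(u).$$
By Lemma 1, $\|\zeta_n\|_\infty=o_P(\ell_n)$ and $\|B_T\|_\infty=o(\ell_n^2)$.

*Step 1: localization.* Let $\rho_n:=\ell_n\ln n$. With probability tending to one,
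$$\Delta_n(u)\ge c\min\{|u-x|^2,|u-x|\}\quad\text{for }|u-x|\ge\rho_n .$$
Since $a<1$, Lemma 2 gives $\sup_{|u|\le n^\alpha}|N_n|=O_P(\sigma_n\sqrt{\ln n})=o_P(\rho_n^2)$. Beyond $n^\alpha$ we have $N_n(u)=o(|u|)$. Comparison with $u=x$ shows that $\mathbb P(|q_n-x|\le\rho_n)\to1$.

*Step 2: Gaussian approximation.* We follow the method of Bickel and Rosenblatt [2]. All errors in this step are uniform on $|u-x|\le\rho_n$.

Let $h:=\psi\,\chi(\cdot/R)$ with $R=n^\eta$ and $\eta>0$ small. By (5), the decay of $\psi$ and Lemma 2,
$$\sqrt{T/n}\,Z_n[\psi_T-h]=O_P(n^{-c}).$$
By the theorem of Komlós, Major and Tusnády [9], on a suitable probability space $n(H_n-H)$ is uniformly within $O_P(\ln n)$ of $\sqrt n$ times a Brownian bridge evaluated at $H$. Write the differential of this time-changed bridge as $\sqrt{f_Y}\,dW-\omega f_Y\,dy$, where $W$ is a Brownian motion and $\omega$ is standard normal.

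The total variation and the $L^1$ norm of $h$ are $O(R)$. Hence
$$\sqrt{\tfrac Tn}\,Z_n[h](u)=\sqrt T\int h(T(u-y))\sqrt{f_Y(y)}\,dW(y)+O_P\Big(R\sqrt{\tfrac Tn}\ln n+\frac R{\sqrt T}\Big).$$
The remainder is $O_P(n^{-c})$ for small $\eta$.

The density $f_Y$ is Hölder of order $1/2$, because $\int|t|^{1/2}|\phi_\varepsilon|<\infty$. Replacing $h$ by $\psi$ and $f_Y(y)$ by $f_Y(x)$ in the integral therefore changes it by a Gaussian process with variance $O(n^{-c})$. The increments of that process have standard deviation at most $CT|u-u'|$, so its supremum is $O_P(n^{-c})$ by Dudley's bound. Consequently,
$$N_n(u)=-\sigma_n\{G(T(u-x))+O_P(n^{-c})\},$$
where $G$ is stationary Gaussian with covariance $r(s)=(2\alpha-3)\int_0^1t^{2\alpha-4}\cos(ts)\,dt$. This covariance decays polynomially, so Lemma 4 applies.

*Step 3: the limit.* With probability tending to one, $(q_n-x)/\ell_n$ maximizes
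$$\vartheta\{G(mv)-\vartheta\}-\Pi_n(v)\quad\text{over }|v|\le\ln n,$$
where $\Pi_n(v)=\vartheta\Delta_n(x+\ell_nv)/\sigma_n+o_P(1)$ uniformly.

By (8) and the continuity of $f_X$ at $x$, we have $\Pi_n\to\Pi(v):=v^2/2-zv$ locally uniformly in probability. With probability tending to one, also $\Pi_n(v)\ge v^2/4-C$ on $|v|\le\ln n$. Summing the tail bound of Lemma 4 over unit intervals shows that large $|v|$ can be neglected.

On a bounded range, approximate $\Pi$ from above and below by step functions and apply Lemma 4. The maxima over $v\le0$ and over $v>0$ then converge jointly to independent variables with distribution functions $\exp(-C_1m_\mp e^{-y})$, where
$$m_-=\int_{-\infty}^0e^{-\Pi},\qquad m_+=\int_0^\infty e^{-\Pi}.$$
The first variable exceeds the second with probability $m_-/(m_-+m_+)=\Phi(-z)$, where $\Phi$ is the standard normal distribution function. Ties have probability zero. Thus
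$$\mathbb P\big(\widetilde F_{X;T}(x)-F_X(x)\ge zs_n\big)\to\Phi(-z),$$
as claimed. □

**Remark 1.** Assume (A4), $f_Y(x)>0$ and $T=kn^a$ with $0<a<1$. Then
$$\widehat F_{X;T}(x)-\mathbb E\widehat F_{X;T}(x)=\zeta_n(x)+\frac{T^\alpha}{n} Z_n[\psi_T'](x).$$
By (5) and Lindeberg's theorem, this is asymptotically normal with variance
$$\frac{f_Y(x)\,T^{2\alpha-1}}{\pi|c_0|^2(2\alpha-1)\,n}. \tag{9}$$
So $|\widehat F_{X;T}(x)|\to\infty$ in probability when $1/(2\alpha-1)<a<1$. For $\alpha\ge2$ and $1/(2\alpha-1)<a<1/(2\alpha-3)$, the estimator (2) therefore diverges while its isotonic regression is strongly consistent.

## 3. Numerical example

We evaluate the formulas for example (E1) of [14]. There $X\sim0.5\,\mathcal N(0,1/4)+0.5\,\mathcal N(2,1/4)$, and $\varepsilon$ is Laplace with scale $\sqrt{5/8}$. Thus $\alpha=2$, $c_0=8/5$, $f_X(0)\approx0.399$ and $f_Y(0)\approx0.234$.

At $x=0$, the asymptotic standard deviations given by (9) and by Theorem 3 are, respectively,
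$$0.0986\Big(\frac{T^3}n\Big)^{1/2}\qquad\text{and}\qquad0.310\Big(\frac T{n\ln(T^5/n)}\Big)^{1/4}.$$
For $T=\sqrt n$ they take the following values.

| $n$ | $\widehat F_{X;T}(0)$ | $\widetilde F_{X;T}(0)$ |
|---|---|---|
| $10^4$ | 0.99 | 0.051 |
| $10^6$ | 3.12 | 0.026 |
| $10^8$ | 9.86 | 0.014 |

These are values of the limiting formulas, not simulation results. Theorem 3 rests on an extreme value approximation, which may be slow.

For $T\sim\lambda n/\ln n$, Theorem 2(a) gives the almost sure limit $I[A-E_\lambda(f_Y)]$, where
$$E_\lambda(y)=\frac5{8\pi}\inf_{\tau>0}\frac1\tau\Big\{\lambda+y\int_{-\infty}^\infty\Psi\Big(\tau\,\frac{\sin s}s\Big)ds\Big\}.$$
Since $X$ is unbounded, this limit differs from $F_X$ for every $\lambda>0$.
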